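\documentclass[11pt,reqno]{amsart}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defi}[theorem]{Definition}

\newcommand{\e}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Pinc}{\Pi^F_{\mathrm{inc}}}
\newcommand{\Pcut}{\Pi^F_{\mathrm{cut}}}

\allowdisplaybreaks

\begin{document}

\title[Dividend rates with bounded increments]{Optimal dividends when changes in the payout rate are bounded by changes in the surplus}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A linear bound on the dividend rate is meant to produce regular dividends, yet the optimal rate can jump between zero and the bound. We place the bound on increments instead: between any two dates, the rate may change by at most $K$ times the change in surplus. Among all adapted strategies obeying this rule, it is optimal to pay at $K$ times the excess of the surplus over a fixed level, which depends on the initial surplus. If only cuts are restricted, it is optimal to make the level a nonincreasing function of the running maximum. Both results hold for diffusions with a positive Lipschitz volatility and a continuous drift whose slope is at most a constant smaller than the discount rate. They extend to every continuous nondecreasing bound. For the two-sided rule in a Brownian model, we give the optimal level in closed form when the initial surplus is small. When it is large, the level is zero, so the mean-reverting strategy of Avanzi and Wong is optimal. The level can reach zero by a jump.
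\end{abstract}

\maketitle

\section{Introduction and main result}

We study a version of de Finetti's dividend problem in which the payout rate cannot move unless the surplus does. Avanzi and Wong \cite{AW} proposed the linear rate $\ell_t=KU_t$, where $U$ is the surplus, because it is stable over time. Renaud and Simard \cite{RS} turned this rule into the constraint $0\le\ell_t\le KU_t$. They proved that one should then pay nothing below a level $b^\ast$ and pay at the maximal rate above it. When $b^\ast>0$, stability is lost: the rate jumps between $0$ and $Kb^\ast$ infinitely often after each visit to $b^\ast$. What is the best strategy that is as stable as the linear one?

The linear bound suggests a formulation. At ruin, the rate and the surplus are both zero. So $\ell_s\le KU_s$ says that, between time $s$ and ruin, the rate changes by at most $K$ times the change in surplus. We require the same between \emph{any} two dates. We also treat the variant in which raises are free and only cuts must be matched by a change in surplus. In both problems, the rates available at a given time depend on the whole past.

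\subsection{Model and problem formulation}

Fix a discount rate $q>0$ and three functions on $[0,\infty)$. Throughout the paper, we assume that:
\begin{itemize}
\item the drift $\mu$ is continuous and, for some $q_0\in[0,q)$, satisfies $\mu(y)-\mu(z)\le q_0(y-z)$ whenever $y\ge z$;
\item the volatility $\sigma$ is Lipschitz continuous and strictly positive;
\item the bound $F$ is continuous, nonnegative and nondecreasing.
\end{itemize}
By the \emph{Brownian model} we mean the setting of \cite{RS}: $\mu$ and $\sigma$ are constant and $F(y)=Ky$ with $K>0$.

A strategy $\pi$ with initial surplus $x>0$ is a progressively measurable rate $\ell$ together with a continuous adapted process $U$ such that $U_0=x$ and
\begin{equation}\label{eq:sde}
\dd U_t=\big(\mu(U_t)-\ell_t\big)\dd t+\sigma(U_t)\dd B_t,\qquad 0\le\ell_t\le F(U_t),
\end{equation}
before the ruin time $\tau=\inf\{t\colon U_t=0\}$. The filtered space and the Brownian motion $B$ are part of the strategy. The filtration satisfies the usual conditions and $\mathcal F_0$ is trivial. We write $\Pi^F$ for the set of strategies and
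\[
v_\pi(x)=\e_x\left[\int_0^\tau \ee^{-qt}\ell_t\,\dd t\right].
\]

\begin{defi}[Admissible strategies]
A strategy belongs to $\Pinc$ if, almost surely,
\begin{equation}\label{eq:constraint}
\ell_s-\ell_t\le |F(U_s)-F(U_t)|
\end{equation}
for all $s,t<\tau$. It belongs to $\Pcut$ if, almost surely, \eqref{eq:constraint} holds for all $s\le t<\tau$.
\end{defi}

Thus $\Pinc\subset\Pcut\subset\Pi^F$. In the Brownian model, $\Pinc$ is defined by $|\ell_t-\ell_s|\le K|U_t-U_s|$. We want to maximize $v_\pi(x)$ over $\Pinc$ and over $\Pcut$.

\subsection{Main result}

For $k\ge0$, set $f_k=(F-k)^+$. We call $\ell_t=f_k(U_t)$ the \emph{excess strategy} with deductible $k$. It belongs to $\Pinc$. For a nonincreasing function $\gamma\ge0$, let $\pi_\gamma$ be the strategy
\[
\ell_t=\big(F(U_t)-\gamma(\overline U_t)\big)^+,\qquad \overline U_t=\max_{s\le t}U_s .
\]
It satisfies $\ell_s-\ell_t\le (F(U_s)-F(U_t))^+$ for $s\le t$, so it belongs to $\Pcut$. These strategies are constructed in Appendix~\ref{an:growth}. Set $A=\mu(0)^+/(q-q_0)$.

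\begin{theorem}\label{T:general}
Under the assumptions above, the following hold.
\begin{itemize}
\item[(i)] For each $x>0$, an excess strategy with a deductible in $[0,F(A)]$ is optimal in $\Pinc$. The largest such deductible is a nonincreasing function of $x$.
\item[(ii)] There is a nonincreasing function $\gamma\colon[0,\infty)\to[0,F(A)]$ such that $\pi_\gamma$ is optimal in $\Pcut$ for every $x>0$.
\end{itemize}
\end{theorem}

In the Brownian model, we write the deductible as $Kb$. The excess strategy \emph{at level $b$} is then $\ell_t=K(U_t-b)^+$, and $b=0$ gives the linear strategy of \cite{AW}. Let $\Delta=-H(0)/H'(0)$, with $H$ given in \eqref{eq:H}. This is the constant $\Delta$ of \cite{RS}. Let
\[
r_\pm=\frac{\sqrt{\mu^2+2q\sigma^2}\mp\mu}{\sigma^2}.
\]
Set $b_0=0$ if $2\mu\Delta\le\sigma^2$, and otherwise
\begin{equation}\label{eq:b0}
b_0=\frac{1}{r_++r_-}\ln\left(\frac{r_-(\Delta r_--1)}{r_+(\Delta r_++1)}\right)>0 .
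\end{equation}

\begin{theorem}\label{T:brownian}
In the Brownian model, there is for each $x>0$ a largest level $b(x)$ at which the excess strategy is optimal in $\Pinc$. The function $b(\cdot)$ is nonincreasing, and the following hold.
\begin{itemize}
\item[(i)] If $2\mu\Delta\le\sigma^2$, then $b(x)=0$ for all $x>0$.
\item[(ii)] If $2\mu\Delta>\sigma^2$, then $b(x)=b_0$ for $x\le b_0$. Moreover, there is $\bar x\in(b_0,\infty)$ such that $b(x)>0$ for $x<\bar x$ and $b(x)=0$ for $x>\bar x$.
\item[(iii)] If $\mu\Delta\ge\sigma^2$, then $b(\bar x)>0$. Thus $b(\cdot)$ jumps at $\bar x$, where the levels $b(\bar x)$ and $0$ are both optimal.
\end{itemize}
\end{theorem}

For $x>b_0$, the level $b(x)$ is found by maximizing the explicit function \eqref{eq:value} over $b\in[0,b_0]$. Note that the linear strategy is optimal for \emph{all} parameter values once the initial surplus is large enough. In $\Pi^F$, by contrast, the optimal level does not depend on $x$, and it is positive whenever $\mu K/q^2>\Delta$ \cite{RS}.

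\subsection{Related literature}

The result of \cite{RS} was extended to concave bounds in \cite{LR}, and to diffusions with a concave drift and a concave bound in \cite{GMRR}. Capital injections are added in \cite{GMRR2,MFRS}. These papers bound the size of the rate, and their optimal rates are bang-bang. Theorem~\ref{T:general} covers the diffusions of \cite{GMRR} and needs no concavity of $\mu$ or $F$. Linear and affine strategies are evaluated in \cite{AW,AC}. Affine strategies are shown to be optimal in \cite{AFS}, but for a quadratic tracking criterion instead of the value of dividends.

The closest path-dependent constraint is ratcheting, under which the rate can never decrease. It is the case of $\Pcut$ with a constant $F$. For Brownian motion, it was studied by Albrecher, Azcue and Muler \cite{AAM}, and solved by Guan and Xu \cite{GX} for a ceiling not exceeding the drift. Drawdown constraints on the rate are treated in \cite{ABY}. Our proof of Theorem~\ref{T:general}(ii) borrows from \cite{AAM,GX} the idea of a finite grid of regimes. Under ratcheting, however, the past is summarized by one number, whereas \eqref{eq:constraint} leaves a floor at every surplus level. To our knowledge, \eqref{eq:constraint} has not been considered for a nonconstant $F$.

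Lemma~\ref{L:crossing} is in the spirit of the sign arguments of \cite{SLG}, and Lemma~\ref{L:comparison} is a form of the classical policy improvement step. The main new tool is Lemma~\ref{L:verif}, a verification argument with a random test function. It uses the pathwise proof of It\^o's formula in \cite{Follmer}.

Section~\ref{S:excess} compares feedback strategies and finds the best excess strategy in the Brownian model. Section~\ref{S:verif} gives one verification lemma for each problem and proves the two theorems. Section~\ref{S:discussion} computes the cost of the constraint for large $K$. The appendices contain growth estimates and an inequality for $H$.

\section{Excess strategies}\label{S:excess}

We first show that excess strategies are the best feedback strategies in $\Pinc$. We then optimize their level in the Brownian model.

\subsection{Preliminaries on feedback strategies}

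A \emph{feedback} is a Borel function $f$ with $0\le f\le F$. Let $v_f$ be the value function of $\ell_t=f(U_t)$. Set $\alpha=\sigma^2/2$ and
\[
\cL_fu=\alpha u''+(\mu-f)u'-qu,\qquad E_f(y)=\exp\int_0^y\frac{\mu-f}{\alpha}.
\]
Solutions of differential equations are $C^1$ functions with a locally Lipschitz derivative, and equations hold almost everywhere. It\^o's formula applies to such functions because $\sigma>0$. Let $\psi_f$ solve $\cL_f\psi_f=0$ with $\psi_f(0)=0$ and $\psi_f'(0)=1$. It is strictly increasing, since $(E_f\psi_f')'=qE_f\psi_f/\alpha$.

Let $\tau_n$ be the first time $U$ reaches $n$, and let $T_n=\tau\wedge\tau_n\wedge n$. In Appendix~\ref{an:growth}, we find a function $h(y)=y+c$, a number $p>1$ and a sequence $\epsilon_n\to0$ such that, for every $\pi\in\Pi^F$ and $n>x$, we have $v_\pi(x)\le h(x)$ and
\begin{equation}\label{eq:tail}
\e_x\left[\int_{T_n}^\tau\ee^{-qt}\ell_t\,\dd t\right]\le\e_x\left[\ee^{-qT_n}h(U_{T_n});\,T_n<\tau\right]\le\epsilon_nh(x)^p .
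\end{equation}
We also check there that
\begin{equation}\label{eq:ode}
\cL_fv_f+f=0,\qquad v_f(0)=0,\qquad \lim_{y\to\infty}h(y)/\psi_f(y)=0 .
\end{equation}

The first lemma says that the marginal value of surplus crosses $1$ at most once, whether or not the feedback is optimal.

\begin{lemma}\label{L:crossing}
For every feedback $f$, there is $a_f\in[0,A]$ such that $v_f'>1$ on $[0,a_f)$ and $v_f'<1$ on $(a_f,\infty)$.
\end{lemma}

\begin{proof}
Write $v=v_f$, $w=v'-1$ and $\xi=qv-\mu$. By \eqref{eq:ode},
\begin{equation}\label{eq:w}
(E_fw)'=E_f\,\xi/\alpha ,
\end{equation}
and the right-hand side is continuous.

First, $w$ cannot be nonnegative on a half-line $[y_0,\infty)$. Otherwise $\alpha v''+\mu v'-qv=fw\ge0$ there. Apply It\^o's formula to $\ee^{-qt}v(U_t)$ under the strategy $\ell=0$, started from $y>y_0$ and stopped at $T_n$ or on reaching $y_0$. By \eqref{eq:tail}, letting $n\to\infty$ gives $v(y)\le v(y_0)$. This contradicts $v'\ge1$.

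Next, suppose that $w(y_0)\ge0$ and $\xi(y_0)\ge0$ for some $y_0$. Let $[y_0,y_1)$ be the largest interval starting at $y_0$ on which $v'>q_0/q$. On this interval $\xi$ is nondecreasing, so $w\ge0$ by \eqref{eq:w}. Hence $y_1=\infty$, which we have just excluded.

Therefore $\xi<0$, and so $(E_fw)'<0$, wherever $w\ge0$. If $w<0$ everywhere, take $a_f=0$. Otherwise $\{w\ge0\}$ is a bounded interval $[0,a_f]$, and $w>0$ on $[0,a_f)$. In that case $qa_f\le qv(a_f)<\mu(a_f)\le\mu(0)+q_0a_f$, so $a_f\le A$.
\end{proof}

\begin{lemma}\label{L:comparison}
For feedbacks $f$ and $g$, set
\[
\Lambda_{f,g}(y)=\int_0^y\frac{\psi_gE_g}{\alpha}\,(f-g)(1-v_f').
\]
Then, for $x>0$,
\begin{equation}\label{eq:comparison}
\frac{v_g(x)-v_f(x)}{\psi_g(x)}=-\int_x^\infty\frac{\Lambda_{f,g}}{E_g\psi_g^2}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:ode}, $Z=v_g-v_f$ satisfies $Z(0)=0$ and $\cL_gZ=(f-g)(1-v_f')$. Since $\big(E_g(Z'\psi_g-Z\psi_g')\big)'=\psi_gE_g\,\cL_gZ/\alpha$, we get $(Z/\psi_g)'=\Lambda_{f,g}/(E_g\psi_g^2)$. Finally, $Z/\psi_g\to0$ at infinity because $|Z|\le h$.
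\end{proof}

Let $\cC$ be the set of feedbacks $f$ such that $|f(y)-f(z)|\le|F(y)-F(z)|$ for all $y,z\ge0$.

\begin{proposition}\label{P:domination}
\begin{itemize}
\item[(a)] For each $f\in\cC$, there is $k\in[0,F(A)]$ such that $v_{f_k}\ge v_f$ everywhere.
\item[(b)] If $k'<k$ and $v_{f_{k'}}(x)>v_{f_k}(x)$, then $v_{f_{k'}}>v_{f_k}$ on $[x,\infty)$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Take $k=F(a_f)-f(a_f)$. Since $F-f$ is nondecreasing and $f\ge0$, we have $f\ge f_k$ on $[0,a_f]$ and $f\le f_k$ on $[a_f,\infty)$. By Lemma~\ref{L:crossing}, $\Lambda_{f,f_k}\le0$. Now use \eqref{eq:comparison}.

(b) Take $f=f_k$ and $g=f_{k'}\ge f$. By Lemma~\ref{L:crossing}, $\Lambda_{f,g}$ starts at $0$, is nondecreasing up to $a_f$, and is nonincreasing afterwards. So it is nonnegative on an initial interval and negative on the remaining half-line, if any. The right-hand side of \eqref{eq:comparison} is nondecreasing on the former and positive on the latter.
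\end{proof}

\subsection{Value function and optimal level}

In this subsection we work in the Brownian model, and $v_b$ denotes the value function of the excess strategy at level $b$. The function
\[
W(x)=\frac{\ee^{r_+x}-\ee^{-r_-x}}{r_++r_-}
\]
solves $\alpha W''+\mu W'-qW=0$ with $W(0)=0$ and $W'(0)=1$. Let
\begin{equation}\label{eq:H}
H(z)=c_H\int_0^\infty t^{q/K-1}\exp\left(-zt+\frac{\mu t-\alpha t^2/2}{K}\right)\dd t,
\end{equation}
where $c_H$ is such that $H(0)=1$. Integration by parts gives
\begin{equation}\label{eq:Hode}
\alpha H''+(\mu-Kz)H'-qH=0 .
\end{equation}
Up to a constant factor, $H$ is the function $H_K^{(q)}$ of \cite{RS}. Set $\kappa=K/(q+K)$, $Q=\kappa(\Delta+\mu/q)$ and
\[
M(b)=W(b)+\Delta W'(b),\qquad N(b)=\frac{QW(b)}{M(b)},\qquad D(b)=N(b)-\frac{\kappa\mu}{q}.
\]

\begin{proposition}\label{P:value}
For $b\ge0$,
\begin{equation}\label{eq:value}
v_b(x)=
\begin{cases}
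QW(x)/M(b)&\text{if $0\le x\le b$,}\\
\kappa\left(x-b+\mu/q\right)+D(b)H(x-b)&\text{if $x\ge b$.}
\end{cases}
\end{equation}
\end{proposition}

\begin{proof}
At $x=b$, both expressions have value $N(b)$ and slope $QW'(b)/M(b)=\kappa-D(b)/\Delta$. The right-hand side therefore solves the differential equation in \eqref{eq:ode} and vanishes at $0$. Its difference with $v_b$ is a multiple of $\psi_{f_{Kb}}$ with at most linear growth, so it is zero by \eqref{eq:ode}.
\end{proof}

In particular, $Q>0$. The function $v_b$ is $C^2$ because the feedback is continuous. Next,
\[
(r_++r_-)\,\ee^{r_-b}M'(b)=r_+(\Delta r_++1)\ee^{(r_++r_-)b}-r_-(\Delta r_--1)
\]
is strictly increasing in $b$, and $M'(0)=1-\mu\Delta/\alpha$. Hence $M'<0$ on $[0,b_0)$ and $M'>0$ on $(b_0,\infty)$. Finally, the identity $W'(b)^2-W(b)W''(b)=\ee^{-\mu b/\alpha}$ gives
\begin{equation}\label{eq:N}
N'(b)=\frac{Q\Delta\,\ee^{-\mu b/\alpha}}{M(b)^2}>0,\qquad \frac{N''(0)}{N'(0)}=\frac{\mu}{\alpha}-\frac2\Delta=\frac{2(\mu\Delta-\sigma^2)}{\sigma^2\Delta}.
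\end{equation}

\begin{proposition}\label{P:level}
For each $x>0$, the function $b\mapsto v_b(x)$ has a largest maximizer $b(x)$ on $[0,\infty)$. It satisfies $b(x)\le b_0$, is nonincreasing in $x$, and has properties (i)--(iii) of Theorem~\ref{T:brownian}, with optimality understood among excess strategies.
\end{proposition}

\begin{proof}
\emph{Step 1: levels above $b_0$, and monotonicity.} We have $v_b'(0)=Q/M(b)$. If $b>b_0$, then $v_{b_0}(x)>v_b(x)$ for all small $x>0$, and hence for all $x>0$ by Proposition~\ref{P:domination}(b). So $b(x)$ exists and lies in $[0,b_0]$, which proves (i). Suppose that $x<x'$ and $b(x)<b(x')$. Then $v_{b(x)}>v_{b(x')}$ at $x$, hence also at $x'$, a contradiction. From now on, assume that $b_0>0$.

\emph{Step 2: the derivative in $b$.} Set $\rho=-H'/H$ and $\omega=-\rho/\rho'$. By Appendix~\ref{an:H}, we have $\rho>0$, $\rho'<0$ and $\omega'<1$. Thus
\[
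\Gamma(z)=\kappa\big(\mu/q+z-\omega(z)\big)
\]
is strictly increasing. For $0\le b\le x$ and $z=x-b$, the second line of \eqref{eq:value} gives $\partial_bv_b(x)=H(z)\Phi(b,x)$, where
\begin{equation}\label{eq:Phi}
\Phi(b,x)=N'(b)-\frac{v_b'(x)}{H(z)}=N'(b)-\frac{\kappa}{H(z)}+D(b)\rho(z).
\end{equation}
Differentiating the last expression, we obtain
\begin{equation}\label{eq:Phix}
\partial_x\Phi(b,x)=\frac{\rho'(z)}{H(z)}\big(\kappa\omega(z)+D(b)H(z)\big)=\frac{-\rho'(z)}{H(z)}\big(\Gamma(z)-v_b(x)\big).
\end{equation}
The middle expression in \eqref{eq:Phi} and the first line of \eqref{eq:value} give
\begin{equation}\label{eq:diag}
\Phi(b,b)=-\frac{N(b)M'(b)}{M(b)},\qquad \partial_x\Phi(b,b)=-v_b''(b)-\frac{v_b'(b)}{\Delta}=-\frac{QM'(b)}{\Delta M(b)}.
\end{equation}
Comparing \eqref{eq:Phix} with \eqref{eq:diag} at $b=x=b_0$, we find that $\Gamma(0)=N(b_0)$. In particular, $D(b)\le D(b_0)=-\kappa\omega(0)<0$ for $b\le b_0$, so $v_b$ is increasing for such $b$.

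\emph{Step 3: initial values $x\le b_0$.} We claim that
\begin{equation}\label{eq:claim}
0\le b<x\le b_0\ \text{ and }\ v_b(x)\le N(b_0)\quad\Longrightarrow\quad\partial_bv_b(x)>0 .
\end{equation}
Indeed, for $y\in(b,x]$ we have $v_b(y)\le N(b_0)=\Gamma(0)<\Gamma(y-b)$. By \eqref{eq:Phix} and \eqref{eq:diag}, $\Phi(b,x)>\Phi(b,b)\ge0$.

Let $x<b_0$, so that $v_x(x)=N(x)<N(b_0)$. Suppose that $v_b(x)=N(b_0)$ for some $b<x$, and take the largest such $b$. By \eqref{eq:claim}, the value at $x$ increases as the level goes from $b$ to $x$. This gives $N(x)>N(b_0)$, which is false. Therefore $v_b(x)\le N(b_0)$ whenever $b<x<b_0$, and also for $x=b_0$ by continuity.

So, for $x\le b_0$, the function $b\mapsto v_b(x)$ is strictly increasing on $[0,x]$. On $[x,\infty)$ it equals $QW(x)/M(b)$. Its unique maximizer is thus $b_0$.

\emph{Step 4: large initial values.} Since $H$ and $H'$ vanish at infinity, $\partial_bv_b(x)\to-\kappa$ as $x\to\infty$, uniformly in $b\in[0,b_0]$. Hence $\bar x=\sup\{x\colon b(x)>0\}$ is finite. By Step 3, $v_{b_0}>v_0$ in a neighbourhood of $b_0$, so $\bar x>b_0$. This proves (ii). By continuity, $0$ is a maximizer at $\bar x$.

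\emph{Step 5: the jump.} Assume that $\mu\Delta\ge\sigma^2$, and suppose that $b(\bar x)=0$. As $x\uparrow\bar x$, the levels $b(x)$ converge to a maximizer at $\bar x$, hence to $0$. They are interior maximizers, so $\Phi(b(x),x)=0$ and therefore $\Phi(0,\bar x)=0$. For $x>\bar x$ we have $\Phi(0,x)\le0$, so $\partial_x\Phi(0,\bar x)\le0$. By \eqref{eq:Phi} and \eqref{eq:N},
\[
\partial_b\Phi(0,\bar x)=N''(0)+N'(0)\rho(\bar x)-\partial_x\Phi(0,\bar x)>0 .
\]
Thus $v_b(\bar x)>v_0(\bar x)$ for small $b>0$, a contradiction. This proves (iii).
\end{proof}

\section{Verification lemmas and proofs of Theorems~\ref{T:general} and~\ref{T:brownian}}\label{S:verif}

We return to the general model.

\subsection{Bounded increments}

Along each path, a strategy in $\Pinc$ follows some feedback in $\cC$. That feedback is random, since its value at a level can be chosen at the first visit to that level, in light of the past. The next lemma shows that this freedom has no value.

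\begin{lemma}\label{L:verif}
If $\pi\in\Pinc$, then $v_\pi(x)\le\bar v:=\sup_{f\in\cC}v_f(x)$.
\end{lemma}

\begin{proof}
Note that $\bar v\le h(x)$ and that $\ell_0$ is deterministic. Let $\cC_0=\{f\in\cC\colon f(x)=\ell_0\}$. For $f\in\cC_0$ and $\beta\in\reals$, let $u_{f,\beta}\in C^2[0,\infty)$ solve the initial value problem
\[
\cL_fu+f=0,\qquad u(x)=\bar v,\qquad u'(x)=\beta .
\]
We first find one slope $\beta$ such that $u_{f,\beta}\ge0$ for \emph{all} $f\in\cC_0$.

We have $u_{f,\beta}=u_{f,0}+\beta\chi_f$, where $\cL_f\chi_f=0$, $\chi_f(x)=0$ and $\chi_f'(x)=1$. The function $\chi_f$ is negative on $[0,x)$ and positive on $(x,\infty)$. Set
\[
\beta^+(f)=\sup_{y>x}\frac{-u_{f,0}(y)}{\chi_f(y)}>-\infty,\qquad \beta^-(f)=\inf_{0\le y<x}\frac{-u_{f,0}(y)}{\chi_f(y)}<\infty .
\]
Then $u_{f,\beta}\ge0$ if and only if $\beta^+(f)\le\beta\le\beta^-(f)$. Such a $\beta$ exists for each $f$, because
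\[
v_f+\big(\bar v-v_f(x)\big)\frac{\psi_f}{\psi_f(x)}
\]
is a nonnegative solution with value $\bar v$ at $x$.

Now $\beta^+(f)$ depends only on the restriction of $f$ to $[x,\infty)$, and $\beta^-(f)$ only on its restriction to $[0,x]$. If $f,g\in\cC_0$, the function equal to $g$ on $[0,x]$ and to $f$ on $[x,\infty)$ is again in $\cC_0$, because $F$ is monotone. Hence $\beta^+(f)\le\beta^-(g)$ for all $f,g\in\cC_0$. The slope $\beta=\sup_{f\in\cC_0}\beta^+(f)$ has the required property.

For $t\in[0,\infty]$, define the random function
\[
f^t(y)=\sup_{s\le t,\ s<\tau}\big(\ell_s-|F(U_s)-F(y)|\big)^+ .
\]
By \eqref{eq:sde} and \eqref{eq:constraint}, $f^t\in\cC_0$ and $f^t(U_s)=\ell_s$ for $s\le t$, $s<\tau$. Since $\ell$ is continuous before $\tau$, the function $f^t$ is $\mathcal F_t$-measurable. Let $u=u_{f^\infty,\beta}\ge0$. The functions $f^t$ and $f^\infty$ agree on the interval visited by $U$ up to time $t\wedge\tau$, and this interval contains $x$. By uniqueness for the initial value problem, $u=u_{f^t,\beta}$ on it. So $u(U_t)$, $u'(U_t)$ and $u''(U_t)$, stopped at $\tau$, are continuous \emph{adapted} processes, although $u$ depends on the whole path.

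It follows that It\^o's formula holds for $u(U)$. Indeed, expand $u$ to second order along partitions of $[0,t]$ whose mesh tends to zero. The first-order sums converge in probability to $\int u'(U)\,\dd U$, since the integrand is continuous and adapted. The second-order sums converge to $\frac12\int u''(U)\,\dd\langle U\rangle$. The remainder tends to zero because, on each path, $u''$ is uniformly continuous on the visited interval. Since $\ell_s=f^\infty(U_s)$, we obtain
\[
\ee^{-q(t\wedge\tau)}u(U_{t\wedge\tau})+\int_0^{t\wedge\tau}\ee^{-qs}\ell_s\,\dd s=\bar v+\int_0^{t\wedge\tau}\ee^{-qs}u'(U_s)\sigma(U_s)\,\dd B_s .
\]
This is a nonnegative local martingale, so its expectation is at most $\bar v$. Drop the first term and let $t\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:general}(i) and of Theorem~\ref{T:brownian}]
By Lemma~\ref{L:verif} and Proposition~\ref{P:domination}(a),
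\[
\sup_{\pi\in\Pinc}v_\pi(x)=\sup_{0\le k\le F(A)}v_{f_k}(x).
\]
By Lemma~\ref{L:continuity}, $k\mapsto v_{f_k}(x)$ is continuous, so it has a largest maximizer in $[0,F(A)]$. This maximizer is nonincreasing in $x$ by Proposition~\ref{P:domination}(b), as in Step 1 above. Theorem~\ref{T:brownian} now follows from Proposition~\ref{P:level}.
\end{proof}

\subsection{Bounded cuts}

Fix $\delta>0$ and write $\phi_j=f_{j\delta}$. We define nonincreasing step functions $\gamma_j$ with values in $[0,j\delta]$, starting from $\gamma_0=0$. Given $\gamma_j$, set
\[
g_j=(F-\gamma_j)^+,\qquad V_j=v_{g_j},\qquad a_j=a_{g_j},\qquad \zeta_j=\inf\{y\ge a_j\colon\Lambda_{g_j,\phi_{j+1}}(y)=0\},
\]
with $\inf\emptyset=\infty$. Then let $\gamma_{j+1}=(j+1)\delta$ on $[0,\zeta_j)$ and $\gamma_{j+1}=\gamma_j$ on $[\zeta_j,\infty)$. Below, $C$ denotes a constant that depends only on $\mu$, $\sigma$, $F$, $q$ and $q_0$, and may change from line to line.

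\begin{proposition}\label{P:recursion}
For every $j\ge0$:
\begin{itemize}
\item[(a)] $V_{j+1}\ge V_j$, with equality on $[\zeta_j,\infty)$;
\item[(b)] $g_j\ge\phi_j$, with equality on $[0,a_j)$;
\item[(c)] $V_j'-1\le C$ on $[0,a_j]$, and $V_j'(y)-1\le C\delta$ if $a_{j+1}<y<a_j$;
\item[(d)] $V_j$ is the value function of $\pi_{\gamma_j}$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Since $g_j\ge\phi_{j+1}$, we have $\Lambda_{g_j,\phi_{j+1}}\le0$ on $[0,a_j]$, and hence on $[0,\zeta_j)$. Therefore $\Lambda_{g_j,g_{j+1}}(y)=\Lambda_{g_j,\phi_{j+1}}(y\wedge\zeta_j)$ is nonpositive and vanishes for $y\ge\zeta_j$. Apply \eqref{eq:comparison}.

(b) The inequality is clear, and $g_0=\phi_0$. By (a), $V_{j+1}'=V_j'<1$ on $(\zeta_j,\infty)$. So $a_{j+1}\le\zeta_j$, and $g_{j+1}=\phi_{j+1}$ on $[0,a_{j+1})$.

(c) On $[0,A+1]$, the functions $E_f$, $1/E_f$, $v_f$ and $(E_fv_f')'=E_f(qv_f-f)/\alpha$ are bounded uniformly over all feedbacks $f$. By the mean value theorem, so is $v_f'$. This gives the first bound. Next, $Z=V_{j+1}-V_j$ satisfies $Z\ge0$ and $Z(0)=0$, so $Z'(0)\ge0$. On $[0,a_j)$, we have $g_j=\phi_j$ and $g_{j+1}=\phi_{j+1}$, so
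\[
(E_{g_{j+1}}Z')'=\frac{E_{g_{j+1}}}{\alpha}\Big(qZ+(\phi_j-\phi_{j+1})(1-V_j')\Big)\ge-C\delta .
\]
Hence $Z'\ge-C\delta$ there. For $a_{j+1}<y<a_j$, we conclude that $V_j'(y)-1\le-Z'(y)\le C\delta$.

(d) This is clear for $j=0$. Assume it for $j$. From $x\ge\zeta_j$, the strategies $\pi_{\gamma_{j+1}}$ and $\pi_{\gamma_j}$ coincide, and $V_j(x)=V_{j+1}(x)$. From $x<\zeta_j$, the strategy $\pi_{\gamma_{j+1}}$ and the feedback $g_{j+1}$ coincide until $U$ reaches $\zeta_j$, where their values agree. The strong Markov property completes the induction.
\end{proof}

Let $n$ be the least $j\ge1$ such that $F(a_j)\le j\delta$. It exists because $a_j\le A$. Note that
\begin{equation}\label{eq:n}
j\delta\le F(a_j)\le F(A)\qquad\text{for }0\le j<n .
\end{equation}

The second verification lemma assigns a regime $j$ to an arbitrary history. It does so by looking only at the floors that past payments impose at the points $a_j$.

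\begin{lemma}\label{L:verifcut}
If $\pi\in\Pcut$, then $v_\pi(x)\le V_{n-1}(x)+C\delta$.
\end{lemma}

\begin{proof}
Set $S_0=\infty$, $S_n=0$ and, for $0<j<n$,
\[
S_j=\inf\big\{t<\tau\colon \ell_t-|F(U_t)-F(a_j)|>F(a_j)-j\delta\big\}.
\]
These are stopping times, by the d\'ebut theorem. The process $J_t=\max\{j\colon t<S_j\}$ is adapted, right-continuous and nonincreasing, with values in $\{0,\dots,n-1\}$. Fix $t<\tau$ different from all the $S_i$, and write $j=J_t$ and $y=U_t$. We claim that
\begin{equation}\label{eq:drift}
d_t:=\big(\ell_t-g_j(y)\big)\big(1-V_j'(y)\big)\le C\delta .
\end{equation}

Suppose first that $y\ge a_j$. Then $\ell_t\le F(y)-j\delta$. This follows from $t<S_j$ if $j>0$, and from \eqref{eq:sde} if $j=0$. So $\ell_t\le g_j(y)$ and $d_t\le0$.

Suppose now that $y<a_j$. By Proposition~\ref{P:recursion}(b), $d_t=(\phi_j(y)-\ell_t)(V_j'(y)-1)$, and the second factor is positive. If $y>a_{j+1}$, then $d_t\le F(A)\,C\delta$ by Proposition~\ref{P:recursion}(c). If $y\le a_{j+1}$, it suffices to show that $\ell_t\ge\phi_{j+1}(y)$, for then the first factor is at most $\delta$. When $j+1=n$, this holds because $\phi_n(y)=0$. When $j+1<n$, we have $S_{j+1}<t$, so there is $s<t$ with
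\[
\ell_s-|F(U_s)-F(a_{j+1})|>F(a_{j+1})-(j+1)\delta .
\]
By \eqref{eq:constraint} and the triangle inequality,
\[
\ell_t\ge\ell_s-|F(U_s)-F(a_{j+1})|-\big(F(a_{j+1})-F(y)\big)>F(y)-(j+1)\delta .
\]
Since $\ell_t\ge0$, this proves \eqref{eq:drift}.

Consider the process $\ee^{-qt}V_{J_t}(U_t)+\int_0^t\ee^{-qs}\ell_s\,\dd s$. By Proposition~\ref{P:recursion}(a), it starts at or below $V_{n-1}(x)$ and its finitely many jumps are nonpositive. Between jumps, its drift is $\ee^{-qt}d_t$, by It\^o's formula and \eqref{eq:ode}. Stop it at $T_m$ and take expectations. Since $V_j\ge0$, we get
\[
\e_x\left[\int_0^{T_m}\ee^{-qt}\ell_t\,\dd t\right]\le V_{n-1}(x)+C\delta/q .
\]
Let $m\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:general}(ii)]
Write $\gamma^\delta=\gamma_{n-1}$. This function is nonincreasing, does not depend on $x$, and takes values in $[0,F(A)]$ by \eqref{eq:n}. By Helly's selection theorem, $\gamma^\delta$ converges pointwise to a nonincreasing function $\gamma$ along some sequence $\delta\to0$. For $\pi\in\Pcut$, Lemma~\ref{L:verifcut} and Proposition~\ref{P:recursion}(d) give $v_\pi(x)\le v_{\pi_{\gamma^\delta}}(x)+C\delta$. By Lemma~\ref{L:continuity}, the right-hand side tends to $v_{\pi_\gamma}(x)$.
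\end{proof}

\section{Discussion}\label{S:discussion}

How much does stability cost? Consider the Brownian model with $\mu>0$. Without any constraint, it is optimal to reflect the surplus at the zero $c^\ast$ of $W''$. The resulting value is $v_\infty(x)=W(x)/W'(c^\ast)$ for $x\le c^\ast$; see \cite{JS,GS}. We now compare the two constraints with this benchmark. The leading term of the relative loss in $\Pinc$ turns out not to depend on $\mu$, $\sigma$ or $x$.

\begin{proposition}\label{P:cost}
In the Brownian model, fix $\mu>0$ and $0<x<c^\ast$. Let $v^\ast_{\mathrm{inc}}(x)$ and $v^\ast(x)$ be the optimal values in $\Pinc$ and $\Pi^F$. As $K\to\infty$,
\[
\frac{v^\ast_{\mathrm{inc}}(x)}{v_\infty(x)}=1-\Big(1-\frac\pi4\Big)\frac qK+o(K^{-1}),\qquad \frac{v^\ast(x)}{v_\infty(x)}=1-O(K^{-2}).
\]
Moreover, case (iii) of Theorem~\ref{T:brownian} applies for all large $K$.
\end{proposition}

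\begin{proof}
Set $\varepsilon=1/\Delta$, $\lambda=q/K$ and $\nu=\mu/\sqrt{\alpha K}$. Substitute $t=u\sqrt{K/\alpha}$ in \eqref{eq:H} and integrate by parts in the denominator. This gives
\[
\varepsilon=\lambda\sqrt{\frac K\alpha}\;\frac{\int_0^\infty u^\lambda\ee^{\nu u-u^2/2}\,\dd u}{\int_0^\infty u^\lambda(u-\nu)\ee^{\nu u-u^2/2}\,\dd u}\sim q\sqrt{\frac{\pi}{2\alpha K}} .
\]
In particular $\Delta\to\infty$, which proves the last assertion. Since $r_+r_-=q/\alpha$ and $c^\ast=2\ln(r_-/r_+)/(r_++r_-)$, formula \eqref{eq:b0} gives $b_0=c^\ast-\alpha\varepsilon/q+O(\varepsilon^2)$. So $x\le b_0$ for large $K$, and Theorem~\ref{T:brownian} yields
\[
\frac{v^\ast_{\mathrm{inc}}(x)}{v_\infty(x)}=\kappa\,\frac{(1+\varepsilon\mu/q)\,W'(c^\ast)}{W'(b_0)+\varepsilon W(b_0)} .
\]
At $c^\ast$, we have $W''=0$, $W=(\mu/q)W'$ and $W'''=(q/\alpha)W'$. By Taylor's formula, the denominator equals
\[
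W'(c^\ast)\left(1+\frac{\varepsilon\mu}{q}-\frac{\alpha\varepsilon^2}{2q}+O(\varepsilon^3)\right).
\]
The ratio is thus $\kappa\big(1+\alpha\varepsilon^2/(2q)+O(\varepsilon^3)\big)$, and the first expansion follows.

For the second, pay at the constant rate $m=Kc^\ast$ above $c^\ast$, and nothing below. This strategy is in $\Pi^F$. Let $\eta>0$ solve $\alpha\eta^2+(m-\mu)\eta=q$, so that $\eta=O(1/K)$. The value function is a multiple of $W$ below $c^\ast$, and is $m/q$ plus a multiple of $\ee^{-\eta x}$ above. Matching values and slopes at $c^\ast$ shows that, for $x\le c^\ast$, it equals
\[
\frac{m\eta}{q+\mu\eta}\,v_\infty(x)=\left(1-\frac{\alpha\eta^2}{q+\mu\eta}\right)v_\infty(x).
\]
Since $v^\ast\le v_\infty$, the proof is complete.
\end{proof}

In the Brownian model, the freedom to raise dividends has a strictly positive value whenever $b(x)>0$. Indeed, fix $y>\bar x$, so that $v_0(y)>v_{b(x)}(y)$. Using the level $b(x)$ until $U$ reaches $y$, and the level $0$ afterwards, is a strategy in $\Pcut$. It does better than every strategy in $\Pinc$.

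Finally, our solution for $\Pcut$ is less explicit than the one for $\Pinc$. The recursion of Section~\ref{S:verif} gives a strategy within $C\delta$ of the optimum, uniformly in $x$. We have not obtained a formula for the limiting curve $\gamma$, and we do not know whether it is continuous. For Brownian ratcheting, smoothness of the free boundary is proved in \cite{GX}.

\appendix

\section{Growth estimates and existence of the controlled processes}\label{an:growth}

Choose $q_1\in(q_0,q)$ and $c\ge1$ with $\mu(0)\le q_1c$, and let $h(y)=y+c$. Then $\mu\le q_1h$, and $\sigma/h$ is bounded. Hence, for $p>1$ close to $1$, there is $q_2\in(0,q)$ such that
\[
\alpha(h^p)''+(\mu-l)(h^p)'\le q_2h^p\qquad\text{for all } l\ge0 .
\]
Under any strategy, the processes
\[
\ee^{-q_2t}h(U_t)^p\qquad\text{and}\qquad \ee^{-qt}h(U_t)+\int_0^t\ee^{-qs}\ell_s\,\dd s,
\]
stopped at $\tau$, are therefore nonnegative supermartingales. The second one gives $v_\pi\le h$ and the first inequality in \eqref{eq:tail}. On $\{T_n<\tau\}$, either $T_n=n$ or $U_{T_n}=n$. So the first one gives the other inequality in \eqref{eq:tail}, with $\epsilon_n=\max\{\ee^{-(q-q_2)n},n^{1-p}\}$.

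Now let $\ell_t$ be a Borel function of $(U_t,\overline U_t)$ with values in $[0,F(U_t)]$. Up to $T_n$, the drift in \eqref{eq:sde} and $1/\sigma(U)$ are bounded. Girsanov's theorem, applied to $\dd X=\sigma(X)\dd B$, gives existence and uniqueness in law up to $T_n$. The first supermartingale, stopped at $T_n$, rules out explosion. Thus feedback strategies and the strategies $\pi_\gamma$ exist and are unique in law, and $(U,\overline U)$ has the strong Markov property under them.

Let $f$ be a feedback. Since $\psi_f(n)>0$, the equation $\cL_fu+f=0$ has a solution on $[0,n]$ with $u(0)=0$ and $u(n)=v_f(n)$. It\^o's formula and the strong Markov property show that $u=v_f$ on $[0,n]$. Similarly, for $0<x<n$,
\[
\frac{\psi_f(x)}{\psi_f(n)}=\e_x\left[\ee^{-q\tau_n};\,\tau_n<\tau\right]\le\frac{h(x)^p}{h(n)^p}.
\]
Here $n$ need not be an integer, so \eqref{eq:ode} follows.

\begin{lemma}\label{L:continuity}
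If nonincreasing functions $\gamma^i\ge0$ converge pointwise to $\gamma$, then $v_{\pi_{\gamma^i}}(x)\to v_{\pi_\gamma}(x)$ for all $x>0$.
\end{lemma}

\begin{proof}
By \eqref{eq:tail}, it suffices to treat the dividends paid before $T_n$, for a fixed $n$. Let $X$ be the surplus without dividends, and set $\ell^i_t=(F(X_t)-\gamma^i(\overline X_t))^+$. By Girsanov's theorem, the expected present value of these dividends is
\[
\e_x\left[\mathcal E\Big(-\int_0^\cdot\frac{\ell^i_t}{\sigma(X_t)}\dd B_t\Big)_{T_n}\int_0^{T_n}\ee^{-qt}\ell^i_t\,\dd t\right],
\]
where $\mathcal E$ is the stochastic exponential and $T_n$ is computed from $X$. Up to $T_n$, the integrands are uniformly bounded and converge pointwise. So the random variables inside the expectation converge in probability and are bounded in $L^2$.
\end{proof}

\section{An inequality for the function $H$}\label{an:H}

By \eqref{eq:H}, $\rho(z)=-H'(z)/H(z)$ and $-\rho'(z)$ are the mean and the variance of a probability density on $(0,\infty)$. Hence $\rho>0$, $\rho'<0$, and $\omega=-\rho/\rho'$ is positive and smooth on $\reals$. The next inequality says that $1/\rho$, a ratio of parabolic cylinder functions, has a positive second derivative. It may be known, and we include a proof for completeness.

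\begin{lemma}
We have $\omega'<1$ on $\reals$.
\end{lemma}

\begin{proof}
By \eqref{eq:Hode}, $\alpha\rho'=\alpha\rho^2-(\mu-Kz)\rho-q$. Set $Y=-\rho''/\rho'$, so that $\omega'=\omega Y-1$. Differentiating the equation for $\rho$ gives $\alpha Y=K\omega-Kz+\mu-2\alpha\rho$. Therefore
\begin{equation}\label{eq:Y}
\alpha Y'=K(\omega'-1)-2\alpha\rho'>K(\omega'-1).
\end{equation}
At any point where $\omega'\ge1$, we have $Y>0$ and $Y'>0$, so $\omega''=\omega'Y+\omega Y'>0$.

Suppose that $\omega'(z_0)\ge1$. Then $\omega'$ is strictly increasing on $[z_0,\infty)$, and $\omega\to\infty$. On $[z_0+1,\infty)$, the function $\omega'-1$ is at least a positive multiple of $\omega'$. Integrating \eqref{eq:Y}, we get $Y\ge c_1\omega-c_2$ there, with $c_1>0$. So $\omega'\ge c_1\omega^2/2$ for large $z$. This forces $\omega$ to blow up at a finite point, which is impossible.
\end{proof}

\end{document}
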